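# When Is K-FAC Exact? A sharp threshold for the Kronecker factorization of the Fisher matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximation behind K-FAC, which replaces each block of the Fisher matrix of a neural network by a Kronecker product of two averages. Martens and Grosse, who introduced the method, did not expect this step to become exact in any asymptotic regime. We prove that it does, and we find the threshold. Consider a nonlinear network of fixed depth and width $n$, with $N$ concentrated inputs and $k$ effective outputs. If its features do not degenerate, the relative trace-norm error tends to zero as soon as $k\to\infty$ and $Nk/n^2\to\infty$. This holds simultaneously for all weights of bounded spectral norm, so it covers a trained network evaluated on its own training set. For $k\le n/\log(en)$ the error is at most of order $k^{-1/2}(1+n/\sqrt N)$. Lower bounds for ReLU networks show that this rate cannot be improved and that both conditions are needed. For a softmax layer with Gaussian features, we also bound the preconditioned condition number independently of the dimension, the number of classes and their imbalance.

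## 1 Introduction

The Fisher matrix $F$ of a neural network defines the damped natural gradient step
$$\theta\leftarrow\theta-\gamma\,(F+\lambda I)^{-1}\nabla\mathcal L(\theta).$$
It also underlies Laplace approximations and influence functions. A layer of width $n$ has about $n^2$ parameters, so even one block of $F$ is too large to store.

A standard remedy is *Kronecker-Factored Approximate Curvature* (K-FAC) [MG15]. Each block of $F$ is an average of Kronecker products, with one factor from the backward pass and one from the forward pass. K-FAC averages the factors separately:
$$\mathbb E[M\otimes aa^T]\ \approx\ \mathbb E[M]\otimes\mathbb E[aa^T].\tag{1.1}$$
The same factorization is used in Bayesian deep learning [RBB18] and, with corrected eigenvalues [GLB+18], in data attribution for language models [GBA+23].

Both factors in (1.1) are functions of the same input, so they are far from independent. Martens and Grosse found the approximation accurate in experiments. Nevertheless, they wrote that it "likely won't become exact under any realistic set of assumptions, or as a limiting case in some kind of asymptotic analysis" [MG15, Section 3]. Exactness is known for linear networks with squared loss, where $M$ is constant. To our knowledge, the question has remained open for deep nonlinear networks.

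We show that such a limiting case exists and that it is governed by the number of outputs. Let $K$ denote the factorized matrix. Our contributions are the following.

- We prove that, with high probability over the training inputs,
$$\frac{\|F-K\|_*}{\operatorname{tr}F}\ \lesssim\ \frac1{\sqrt{k_*}}+\frac{n}{\sqrt{Nk_*}}+\sqrt{\frac nN\log\frac{eN}{n}}\tag{1.2}$$
for every network of fixed depth with bounded spectral norms and non-degenerate features. Here $\|\cdot\|_*$ is the trace norm and $k_*$ is the effective number of outputs. The weights may depend on the data, the activation may be ReLU, and the off-diagonal blocks are included.
- We deduce guarantees for damped preconditioning, log-determinants and influence scores.
- We prove that a random ReLU layer has error at least of order $k^{-1/2}$ on every data set whose features are not nearly collinear. For Gaussian inputs we match the second term of (1.2) as well, which gives a necessary and sufficient condition for exactness.
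- For a softmax layer with Gaussian features, we compare $F$ and $K$ in every direction, without damping.

Sections 1.1 and 1.2 cover earlier work and notation. Section 2 defines the model, and Section 3 explains why the factorization works. The results are stated in Section 4 and their scope is discussed in Section 5. Proofs are in the appendices.

### 1.1 Related work

Kronecker approximations of the Fisher matrix go back to Heskes [Hes00]. Martens and Grosse [MG15] express each entry of the error through third and fourth cumulants, and note that they know no argument for these to be small. Exactness for deep linear networks is shown in [BLH18] and extended to weight sharing in [EIT+23]. A recent paper [Alg26] decomposes the error algebraically and measures its parts. Best Kronecker approximations in Frobenius norm are studied in [KAB+22, MSV+24]. These works do not give a vanishing error bound for nonlinear networks.

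The closest result is due to Wu et al. [WZW+20]. They conjecture that (1.1) is accurate in spectral norm, and they prove that the top eigenspaces agree for a random two-layer ReLU network. Their question concerns the largest eigenvalues. Ours concerns the whole spectrum, on which the inverse depends, at any fixed depth and after training.

Convergence of K-FAC in overparameterized networks is proved in [ZMG19, KO20] without showing that $K$ is close to $F$. Dong et al. [DZ+25] find that a large number of classes drives a different phenomenon, the near block-diagonal form of the Hessian at initialization. Benigni and Paquette [BP25] analyze the covariance tensor of the gradient of a random two-layer network with one output. The test matrix in our first lower bound detects a non-Kronecker term of the kind present in that tensor.

Modelling data by concentrated vectors follows [SLTC20]. Combining concentration with a net over the weights follows Bubeck and Sellke [BS21].

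### 1.2 Notation

The Euclidean norm is $|\cdot|$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For quantities indexed by the sample, we write
$$\mathbb E_N[f_i]=\frac1N\sum_{i=1}^Nf_i,\qquad \operatorname{rms}(f_i)=\big(\mathbb E_N[f_i^2]\big)^{1/2}.$$
The sub-exponential norm is $\|\cdot\|_{\psi_1}$. The constants $c,C>0$ may change from line to line. They depend only on the depth $L$ and the bound $B\ge1$ introduced below.

## 2 Feed-forward Networks

A network of depth $L$ maps $a_0=x$ to $z_L\in\mathbb R^k$ through
$$z_\ell=W_\ell a_{\ell-1}+b_\ell\quad(1\le\ell\le L),\qquad a_\ell=\sigma(z_\ell)\quad(1\le\ell<L).$$
All widths, including the input dimension and $k$, are at most $n$. The activation is $B$-Lipschitz with $|\sigma(0)|\le B$. Back-propagation may use any version of $\sigma'$ with $|\sigma'|\le B$. Put $\bar a_\ell=(a_\ell,1)$ and $J_\ell=\partial z_L/\partial z_\ell$.

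Each training input $x_i$ comes with a $k\times k$ matrix $\Lambda_i\succeq0$, the curvature of its loss in $z_L$. For squared loss $\Lambda_i=I_k$. For cross-entropy $\Lambda_i=\operatorname{diag}(p_i)-p_ip_i^T$, where $p_i$ is the predicted distribution. The Fisher, or Gauss–Newton, matrix has blocks
$$F_{\ell\ell'}=\mathbb E_N\big[(J_\ell^T\Lambda_iJ_{\ell'})\otimes(\bar a_{\ell-1}\bar a_{\ell'-1}^T)\big],$$
with all factors evaluated at $x_i$.

## 3 Kronecker Factorization

The approximation introduced in [MG15] is the matrix with blocks
$$K_{\ell\ell'}=\mathbb E_N\big[J_\ell^T\Lambda_iJ_{\ell'}\big]\otimes\mathbb E_N\big[\bar a_{\ell-1}\bar a_{\ell'-1}^T\big].$$
To treat all blocks together, stack the layers:
$$u_i=(\bar a_0,\dots,\bar a_{L-1})(x_i),\qquad J=(J_1,\dots,J_L),\qquad M_i=J(x_i)^T\Lambda_iJ(x_i).$$
Then $F$ and $K$ are corresponding principal submatrices of $\mathbb E_N[M_i\otimes u_iu_i^T]$ and $\mathbb E_N[M_i]\otimes\mathbb E_N[u_iu_i^T]$. In particular, both are positive semidefinite, and
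$$\|F-K\|_*\le\big\|\mathbb E_N[H_i\otimes u_iu_i^T]\big\|_*,\qquad H_i=M_i-\mathbb E_N[M_i].\tag{3.1}$$

The backward factor $M_i$ is hard to describe. It can be discontinuous in the input, and after training it depends on the entire sample. The following form of Bessel's inequality uses only its size.

**Lemma 3.1.** *Let $H_1,\dots,H_N$ be matrices of one shape, and let $Y_1,\dots,Y_N$ be matrices or vectors of one shape. Define $\omega(Y)=\sup_{\|E\|_F=1}\operatorname{rms}\langle Y_i,E\rangle$. Then*
$$\big\|\mathbb E_N[H_i\otimes Y_i]\big\|_F\le\omega(Y)\,\operatorname{rms}\|H_i\|_F.$$

The argument for (1.2) runs as follows. Since the $H_i$ sum to zero, we may center $u_iu_i^T$ in (3.1). For centered, concentrated features the resulting $\omega$ is of order $1+n/\sqrt N$. Passing to the trace norm costs a factor of order $n$. The error is therefore of order $n(1+n/\sqrt N)\|M\|_F$, while $\operatorname{tr}F$ is of order $n\operatorname{tr}M$. If $M$ has $k$ eigenvalues of comparable size, then $\|M\|_F/\operatorname{tr}M\approx k^{-1/2}$.

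It remains to let the features depend on the sample. We show that the worst trace-norm error over all backward factors is a Lipschitz function of the inputs. It concentrates well enough for a union bound over all weights once $N\gg n$, although there are of order $n^2$ weights.

## 4 Theoretical results

### 4.1 Preliminaries

**Definition 1.** A law on inputs is *$B$-concentrated* if $\mathbb E|x|\le B\sqrt n$ and, for every $j\ge1$ and every 1-Lipschitz function $h$ of $j$ independent copies of $x$,
$$\mathbb P(|h-\mathbb Eh|\ge t)\le2e^{-t^2/B^2}\qquad(t\ge0).$$

The tail condition follows from a log-Sobolev inequality. It holds for strongly log-concave laws and for Lipschitz images of Gaussian vectors, such as outputs of Lipschitz generative models. The coordinates of $x$ need not be independent, centered or whitened.

The admissible weights form the set
$$\Theta=\{\theta:\ \|W_\ell\|\le B,\ |b_\ell|\le B\sqrt n\ \text{ for all }\ell\}.$$
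This is the scale of the usual initializations. When the $\Lambda_i$ are not all zero, their size and the *effective number of outputs* are
$$\tau=\operatorname{rms}(\operatorname{tr}\Lambda_i),\qquad k_*=\frac{\tau^2}{\mathbb E_N\|\Lambda_i\|_F^2}\in[1,k].$$

For squared loss, $\tau=k_*=k$. For cross-entropy, let $q=\mathbb E_N|p_i|^2$ be the average probability that two labels drawn from the model agree. Since $\operatorname{tr}\Lambda_i=1-|p_i|^2$ and $0\preceq\Lambda_i\preceq\operatorname{diag}(p_i)$,
$$1-q\le\tau\le1,\qquad k_*\ge(1-q)^2/q.$$

The remark in [MG15] does not specify a norm. We measure the error by
$$\varepsilon=\|F-K\|_*/\operatorname{tr}F.$$
A small relative error in spectral or Frobenius norm can be due to a few large eigenvalues alone. A small $\varepsilon$ also controls the bulk of the spectrum, as Corollary 4.3 shows.

### 4.2 Arbitrary weights

**Theorem 4.1.** *Let $x_1,\dots,x_N$ be i.i.d. and $B$-concentrated, with $N\ge n$. With probability at least $1-Ce^{-n/4}$, simultaneously for all $\theta\in\Theta$ and all $\Lambda_1,\dots,\Lambda_N\succeq0$ not all zero,*
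$$\|F-K\|_*\le C\tau n\left\{\frac1{\sqrt{k_*}}\Big(1+\frac n{\sqrt N}\Big)+\sqrt{\frac nN\log\frac{eN}n}\right\}.\tag{4.1}$$
*If $k_*\le n/\log(en)$, the last term can be omitted.*

The event depends only on the inputs. The bound therefore holds for any labels and at every iterate of any training algorithm that stays in $\Theta$. It also holds for each block of $F-K$.

The natural size of $\operatorname{tr}F$ is $\tau n$. We call the network *non-degenerate* if $\operatorname{tr}F\ge\beta\tau n$ for a fixed $\beta>0$. The output layer alone gives
$$\operatorname{tr}F\ge\mathbb E_N\big[\operatorname{tr}\Lambda_i\,|a_{L-1}(x_i)|^2\big].$$
So for squared loss, or for cross-entropy with $q\le1/4$, it suffices that $|a_{L-1}(x_i)|^2\ge4\beta n$ on half of the examples.

**Corollary 4.2 (Asymptotic exactness).** *Fix $L,B,\beta$ and let $n\to\infty$ in the setting of Theorem 4.1. Consider non-degenerate networks with weights in $\Theta$, which may depend on the data. If*
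$$k_*\to\infty\qquad\text{and}\qquad Nk_*/n^2\to\infty,\tag{4.2}$$
*then $\varepsilon\to0$ in probability.*

The next corollary applies to $F$ and $K$, or to any pair of corresponding diagonal blocks.

**Corollary 4.3.** *Let $P$ be the dimension of $F$, and let the damping be $\lambda=\delta\operatorname{tr}F/P$ with $\delta>0$. Let $\rho_1,\dots,\rho_P$ be the eigenvalues of $(K+\lambda I)^{-1}(F+\lambda I)$, and let $\Phi\Phi^T=F$. Each of the following is at most $P\varepsilon/\delta$:*
$$\sum_{j}|\rho_j-1|,\qquad\left|\log\frac{\det(F+\lambda I)}{\det(K+\lambda I)}\right|,\qquad\big\|\Phi^T\big[(K+\lambda I)^{-1}-(F+\lambda I)^{-1}\big]\Phi\big\|_*.$$

Under (4.2), with any fixed relative damping, all but a vanishing fraction of the preconditioned eigenvalues therefore tend to one. The second quantity is the error in the log-determinant of a Laplace approximation. When the columns of $\Phi$ are the curvature-weighted gradients of the training examples, the third is the error in their matrix of influence scores.

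### 4.3 Lower bounds

In this section the loss is squared, $\sigma$ is ReLU with $\sigma'(t)=\mathbf 1\{t>0\}$, and all constants are absolute. The last hidden layer has width $n\ge2$ and zero bias. The matrices $W=W_{L-1}$ and $R=W_L$ have independent $\mathsf N(0,1/n)$ entries. Let $F^\circ$ and $K^\circ$ be the principal blocks indexed by the entries of $W$.

The first bound holds at any depth and for any data.

**Theorem 4.4.** *Fix the inputs and the layers below $W$. Let $a_i=a_{L-2}(x_i)$ and $A=\mathbb E_N[a_ia_i^T]$, and suppose that $\eta=1-\|A\|/\operatorname{tr}A>0$. With probability at least $1-C/(n\eta^2)$,*
$$\|F^\circ-K^\circ\|_*\ge c\,\eta\sqrt k\operatorname{tr}A\qquad\text{and}\qquad\operatorname{tr}F^\circ\le2k\operatorname{tr}A.$$

The relative error of this block is thus at least of order $\eta/\sqrt k$. More width or more data cannot remove it. The second bound also captures the sample size.

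**Theorem 4.5.** *Let $L=2$, let the biases be zero, and let $x_i\sim\mathsf N(0,I_n)$ be i.i.d. and independent of the weights. There is a constant $C_0$ such that, whenever $N\ge C_0n$ and $1\le k\le n/C_0$,*
$$\mathbb E\|F-K\|_*\ge c\,kn\,\min\left\{1,\ \frac1{\sqrt k}\Big(1+\frac n{\sqrt N}\Big)\right\}.\tag{4.3}$$
*As $n\to\infty$ in this range, $\varepsilon\to0$ in probability if and only if $k\to\infty$ and $Nk/n^2\to\infty$.*

Here $\tau=k_*=k$. Hence (4.3) matches (4.1) up to constants for $k\le n/\log(en)$, until the relative error reaches order one.

### 4.4 The softmax layer

A softmax output layer has additional structure. For Gaussian features it gives a population bound with no restriction on $k$, which may be small or far larger than the width.

**Theorem 4.6.** *Let $x\sim\mathsf N(0,\Sigma)$ in $\mathbb R^d$ with $\Sigma\succ0$. Let $p(x)$ be the softmax of $k\ge2$ logits $w_j^Tx+b_j$, where $w_j^T\Sigma w_j\le r^2$ and the $b_j$ are arbitrary. Put $\Lambda=\operatorname{diag}(p)-pp^T$, $\bar F=\mathbb E[\Lambda\otimes xx^T]$ and $\bar K=\mathbb E[\Lambda]\otimes\Sigma$. Then*
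$$\frac{\bar K}{1+2r^2}\ \preceq\ \bar F\ \preceq\ (1+16r^2)\,\bar K.$$
*Moreover, the $(k-1)d$ eigenvalues $\rho_j$ of $\bar K^{-1}\bar F$ on the range of $\bar K$ satisfy*
$$\frac1{(k-1)d}\sum_j|\rho_j-1|\le\frac{18r^2}{d}.$$

Since the biases are unrestricted, the class frequencies may be arbitrarily uneven. For a generalized linear model with Gaussian covariates, Erdogdu [Erd15] uses Stein's identity to write the Hessian as a multiple of $\Sigma$ plus a rank-one term. Our proof applies the same integration by parts to each pair of classes.

## 5 Discussion

The Kronecker factorization becomes exact when the output curvature has growing effective rank and $Nk_*$ is much larger than the number of weights in a layer. The proof needs no independence between the forward and backward passes, and no randomness in the weights.

The results have limits. The depth is fixed, and the constant in (4.1) can grow exponentially with it. Definition 1 excludes widely separated clusters. Some assumption on the inputs is necessary, since repeating a small data set increases $N$ without changing $F$ or $K$. A classifier that puts its mass on a few classes can have bounded $k_*$, and then Theorem 4.1 does not give exactness. The lower bounds are for ReLU networks with squared loss; particular models, such as linear networks, can be exact without (4.2).

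We have analyzed the factorization (1.1) itself. Implementations also discard off-diagonal blocks and often approximate the damping, and we make no claim about those steps. Layers with shared weights, where terms between positions are dropped as well, remain open.

## A Proof of Lemma 3.1

For scalars $h_i$, the Cauchy–Schwarz inequality gives
$$\|\mathbb E_N[h_iY_i]\|_F=\sup_{\|E\|_F=1}\mathbb E_N[h_i\langle Y_i,E\rangle]\le\omega(Y)\operatorname{rms}(h_i).$$
Apply this to each entry $h_i=(H_i)_{st}$, square, and sum over $s,t$. ∎

## B Preliminary inequalities

We use three published results. Their constants are absolute.

**Lemma B.1 ([Ada15]).** *Let $v$ be a centered random vector such that $\mathbb P(|h(v)-\mathbb Eh(v)|\ge t)\le2e^{-t^2/\kappa^2}$ for all convex 1-Lipschitz $h$ and all $t\ge0$. For every matrix $E$,*
$$\mathbb P\big(|v^TEv-\mathbb E\,v^TEv|\ge t\big)\le2\exp\left(-c\min\Big\{\frac{t^2}{\kappa^4\|E\|_F^2},\frac t{\kappa^2\|E\|}\Big\}\right).$$
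*In particular, $\|v^TEv-\mathbb E\,v^TEv\|_{\psi_1}\le C\kappa^2\|E\|_F$.*

**Lemma B.2 ([ALPT11]).** *Let $y_1,\dots,y_N\in\mathbb R^D$ be i.i.d. Suppose that $\|\langle y_i,e\rangle\|_{\psi_1}\le\kappa$ for all unit $e$, and that $|y_i|\le\kappa\sqrt D$ almost surely. With probability at least $1-2e^{-c\sqrt D}$,*
$$\sup_{|e|=1}\sum_{i=1}^N\langle y_i,e\rangle^2\le C\kappa^2(N+D).$$

For $N\ge D$, the main theorem of [ALPT11] bounds the spectral deviation of the empirical second moment by $C\kappa^2\sqrt{D/N}$, which gives this statement. For $N<D$, add $D-N$ independent copies to the sum.

**Lemma B.3 (Cotype 2 of the trace class, [TJ74]).** *For matrices $Z_1,\dots,Z_s$ and independent uniform signs $\xi_b$,*
$$\mathbb E\Big\|\sum_b\xi_bZ_b\Big\|_*\ge c\Big(\sum_b\|Z_b\|_*^2\Big)^{1/2}\ge\frac c{\sqrt s}\sum_b\|Z_b\|_*.$$

## C Main lemmas

Write $u_\theta(x)$ for the stacked features of Section 3. After padding with zeros, $u_\theta(x)\in\mathbb R^d$ and $M_i\in\mathbb R^{d\times d}$ with $d=2Ln$.

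The set $\Theta$ is the ball of radius $B$ for the norm
$$\|\theta\|_\Theta=\max_\ell\max\{\|W_\ell\|,\,|b_\ell|/\sqrt n\},$$
in a space of dimension at most $2Ln^2$. For two networks in $\Theta$, evaluated at any two inputs,
$$|z_\ell-z_\ell'|\le B|a_{\ell-1}-a'_{\ell-1}|+\|\theta-\theta'\|_\Theta\,(|a_{\ell-1}|+\sqrt n).$$
Also $|a_\ell|\le B\sqrt n+B|z_\ell|$. Induction over the layers gives
$$\begin{aligned}
|u_\theta(x)|&\le C(\sqrt n+|x|),\\
|u_\theta(x)-u_\theta(x')|&\le C|x-x'|,\\
|u_\theta(x)-u_{\theta'}(x)|&\le C(\sqrt n+|x|)\,\|\theta-\theta'\|_\Theta.
\end{aligned}\tag{C.1}$$

Let $\pi$ be the Euclidean projection onto the ball of radius $2B\sqrt n$, and put $\tilde u_\theta=u_\theta\circ\pi$. This map is $C$-Lipschitz and bounded by $C\sqrt n$. We write $u_\theta(X)$ and $\tilde u_\theta(X)$ for the $N$-tuples of features of the sample.

### C.1 Fixed weights

**Lemma C.1.** *There is a constant $C_1$ with the following property. Fix $\theta\in\Theta$, let $n\ge C_1$, and put $u_i=\tilde u_\theta(x_i)$. With probability at least $1/2$, all $d\times d$ matrices $H_1,\dots,H_N$ with $\sum_iH_i=0$ satisfy*
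$$\big\|\mathbb E_N[H_i\otimes u_iu_i^T]\big\|_*\le\Gamma\operatorname{rms}\|H_i\|_F,\qquad\Gamma=C_1n\Big(1+\frac n{\sqrt N}\Big).$$

*Proof.* Let $\mu=\mathbb Eu_i$, $v_i=u_i-\mu$ and $Y_i=v_iv_i^T-\mathbb E[v_iv_i^T]$. Then $|\mu|,|v_i|\le C\sqrt d$ and $\|Y_i\|_F\le Cd$.

The vector $v_i$ is a centered $C$-Lipschitz image of $x_i$. Its unit linear forms are therefore sub-gaussian with constant $C$, and Lemma B.1 gives $\|\langle Y_i,E\rangle\|_{\psi_1}\le C\|E\|_F$. Apply Lemma B.2 in dimensions $d^2$ and $d$. For large $n$, with probability at least $1/2$,
$$\omega(Y)\le C\Big(1+\frac n{\sqrt N}\Big),\qquad\omega(v)\le C\Big(1+\sqrt{\frac nN}\Big).\tag{C.2}$$
This event does not involve the $H_i$.

Since $\sum_iH_i=0$, the constant terms cancel and
$$\mathbb E_N[H_i\otimes u_iu_i^T]=\mathbb E_N[H_i\otimes Y_i]+\mathbb E_N[H_i\otimes v_i\mu^T]+\mathbb E_N[H_i\otimes\mu v_i^T].$$
The first matrix has size $d^2\times d^2$, so its trace norm is at most $d$ times its Frobenius norm. By Lemma 3.1, this is at most $d\,\omega(Y)\operatorname{rms}\|H_i\|_F$.

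The second matrix equals $\mathbb E_N[H_i\otimes v_i]\,(I_d\otimes\mu^T)$. By $\|UV\|_*\le\|U\|_F\|V\|_F$ and Lemma 3.1, its trace norm is at most $\sqrt d\,|\mu|\,\omega(v)\operatorname{rms}\|H_i\|_F$. The third matrix is bounded in the same way after transposition. Now use (C.2). ∎

### C.2 All weights at once

For $U=(u_1,\dots,u_N)\in(\mathbb R^d)^N$, define
$$\Psi(U)=\sup\Big\{\big\|\mathbb E_N[H_i\otimes u_iu_i^T]\big\|_*-\Gamma\operatorname{rms}\|H_i\|_F\ :\ \sum_iH_i=0,\ \operatorname{rms}\|H_i\|_*\le1\Big\}.$$
Taking $H_i=0$ shows that $\Psi\ge0$. By homogeneity, whenever $\sum_iH_i=0$,
$$\big\|\mathbb E_N[H_i\otimes u_iu_i^T]\big\|_*\le\Gamma\operatorname{rms}\|H_i\|_F+\Psi(U)\operatorname{rms}\|H_i\|_*.\tag{C.3}$$
The trace norm is multiplicative on Kronecker products. The triangle and Cauchy–Schwarz inequalities therefore give
$$|\Psi(U)-\Psi(U')|\le\operatorname{rms}\|u_iu_i^T-u_i'u_i'^T\|_*\le\operatorname{rms}\big((|u_i|+|u_i'|)\,|u_i-u_i'|\big).\tag{C.4}$$

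**Lemma C.2.** *Under the assumptions of Theorem 4.1, with probability at least $1-Ce^{-n/4}$,*
$$\sup_{\theta\in\Theta}\Psi(u_\theta(X))\le Cn\sqrt{\frac nN\log\frac{eN}n}+C.$$

*Proof.* We may assume $n\ge C_1$, by enlarging the constant in the probability.

*One network.* Fix $\theta$ and let $h(X)=\Psi(\tilde u_\theta(X))$. By (C.1) and (C.4), $h$ is $C\sqrt{n/N}$-Lipschitz in $(x_1,\dots,x_N)$. Lemma C.1 says that $\mathbb P(h=0)\ge1/2$. Definition 1, applied with deviation $\mathbb Eh$, then forces $\mathbb Eh\le C\sqrt{n/N}$. Applying it again gives
$$\mathbb P\Big(h>C(1+t)\sqrt{n/N}\Big)\le2e^{-t^2}.\tag{C.5}$$

*A net of networks.* Let $\Delta=\sqrt{n/N}$. The volume bound gives a $\Delta$-net $\mathcal T\subset\Theta$ for $\|\cdot\|_\Theta$ with
$$\log|\mathcal T|\le2Ln^2\log(1+2B/\Delta)\le Cn^2\log(eN/n).$$
Take $t^2=\log|\mathcal T|+n$ in (C.5). With probability at least $1-2e^{-n}$, every $\theta\in\mathcal T$ satisfies
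$$\Psi(\tilde u_\theta(X))\le Cn\sqrt{\frac nN\log\frac{eN}n}.$$
By (C.1) and (C.4), replacing any $\theta\in\Theta$ by its nearest net point changes the left side by at most $Cn\Delta$. The bound thus extends to all of $\Theta$.

*Removing the projection.* By (C.1) and (C.4), for every $\theta\in\Theta$,
$$|\Psi(u_\theta(X))-\Psi(\tilde u_\theta(X))|\le CT,\qquad T=\operatorname{rms}\big((n+|x_i|^2)\mathbf 1\{|x_i|>2B\sqrt n\}\big).$$
Definition 1 gives $\mathbb P(|x|>2B\sqrt n)\le2e^{-n}$ and $\mathbb E|x|^8\le Cn^4$. Hence $\mathbb ET^2\le Cn^2e^{-n/2}$ by Cauchy–Schwarz. Markov's inequality gives $\mathbb P(T>1)\le Ce^{-n/4}$. ∎

## D Proof of the main theorem

*Proof of Theorem 4.1.* Work on the event of Lemma C.2. Each $J_\ell$ is a product of at most $2L$ matrices of norm at most $B$, so $\|J(x)\|\le C$. Consequently
$$\|M_i\|_F\le C\|\Lambda_i\|_F,\qquad\|M_i\|_*\le C\operatorname{tr}\Lambda_i.$$
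Centering increases the root mean square of any norm by at most a factor of two. The matrices $H_i$ of (3.1) therefore satisfy
$$\operatorname{rms}\|H_i\|_F\le C\tau/\sqrt{k_*},\qquad\operatorname{rms}\|H_i\|_*\le C\tau.$$
Combining (3.1), (C.3) and Lemma C.2 yields
$$\|F-K\|_*\le\frac{C\tau n}{\sqrt{k_*}}\Big(1+\frac n{\sqrt N}\Big)+C\tau n\sqrt{\frac nN\log\frac{eN}n}+C\tau.$$
Since $k_*\le n$, the first term absorbs the last. This proves (4.1).

Now suppose $k_*\le n/\log(en)$. If $N\le n^2$, then $(n/N)\log(eN/n)\le n^2/(Nk_*)$. If $N\ge n^2$, then $(n/N)\log(eN/n)\le\log(en)/n\le1/k_*$, because $\log(es)/s$ decreases for $s\ge1$. In both cases the logarithmic term is absorbed. ∎

*Proof of Corollary 4.2.* Since $k_*\le n$, condition (4.2) implies $N/n\to\infty$. Every term in the braces of (4.1) then tends to zero. Divide by $\operatorname{tr}F\ge\beta\tau n$. ∎

*Proof of Corollary 4.3.* Write $F_\lambda=F+\lambda I$ and $K_\lambda=K+\lambda I$. Both dominate $\lambda I$, so
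$$\sum_j|\rho_j-1|=\|K_\lambda^{-1/2}(F-K)K_\lambda^{-1/2}\|_*\le\|F-K\|_*/\lambda=P\varepsilon/\delta.$$
The logarithm of the ratio of determinants equals
$$\int_0^1\operatorname{tr}\big[(K_\lambda+s(F-K))^{-1}(F-K)\big]\,ds,$$
and the integrand is at most $\|F-K\|_*/\lambda$ in absolute value.

Finally, $V=F_\lambda^{-1/2}\Phi$ has norm at most one, and
$$\Phi^T(K_\lambda^{-1}-F_\lambda^{-1})\Phi=V^T\big(F_\lambda^{1/2}K_\lambda^{-1}F_\lambda^{1/2}-I\big)V.$$
The middle matrix is symmetric with eigenvalues $\rho_j-1$. ∎

## E Proofs of the lower bounds

Let $w_j$ be the rows of $W$ and $r_j$ the columns of $R$. Put
$$S=R^TR,\qquad z_{ij}=w_j^Ta_i,\qquad s_{ij}=\mathbf 1\{z_{ij}>0\},\qquad D_i=\operatorname{diag}(s_{i1},\dots,s_{in}).$$
Then
$$F^\circ=\mathbb E_N[(D_iSD_i)\otimes a_ia_i^T],\qquad K^\circ=G\otimes A,\qquad G=\mathbb E_N[D_iSD_i].$$

### E.1 Proof of Theorem 4.4

Consider $Q=(I\otimes W)(F^\circ-K^\circ)(I\otimes W)^T$. Its entry in row $(j,l)$ and column $(l,j)$ is $S_{jl}\,g_{jl}$, where
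$$g_{jl}=\mathbb E_N[s_{ij}s_{il}z_{ij}z_{il}]-\mathbb E_N[s_{ij}s_{il}]\,\mathbb E_N[z_{ij}z_{il}].$$
These positions form a permutation pattern. Testing $Q$ against the corresponding signed permutation matrix gives
$$\|W\|^2\,\|F^\circ-K^\circ\|_*\ge\|Q\|_*\ge\sum_{j,l}|S_{jl}g_{jl}|\ge Y:=\sum_{j\ne l}|S_{jl}|\,g_{jl}.\tag{E.1}$$

*The mean of $Y$.* For $w\sim\mathsf N(0,I/n)$ and $a\ne0$,
$$\mathbb E\big[\mathbf 1\{w^Ta>0\}\,w\big]=\frac{a}{|a|\sqrt{2\pi n}}.$$
Since $w_1$ and $w_2$ are independent, it follows that
$$\mathbb Eg_{12}=\frac1{2\pi n}\left(\operatorname{tr}A-\mathbb E_N\Big[\frac{a_i^TAa_i}{|a_i|^2}\Big]\right)\ge\frac{\eta\operatorname{tr}A}{2\pi n},$$
where terms with $a_i=0$ count as zero. Also
$$\mathbb E|S_{12}|=\sqrt{\frac2{\pi n}}\;\mathbb E|r_1|\ge\frac{2\sqrt k}{\pi n}.$$
The matrices $R$ and $W$ are independent, so $\mathbb EY\ge\eta\sqrt k\operatorname{tr}A/(2\pi^2)$.

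*The variance of $Y$.* We have
$$|g_{jl}|\le\mathbb E_N|z_{ij}z_{il}|\le(w_j^TAw_j)^{1/2}(w_l^TAw_l)^{1/2}.$$
Hence $\mathbb Eg_{12}^2\le(\operatorname{tr}A/n)^2$, while $\mathbb ES_{12}^2=k/n^2$. Summands of $Y$ with disjoint index pairs are independent, and at most $4n^3$ ordered pairs of summands share an index. Thus $\operatorname{Var}Y\le4k(\operatorname{tr}A)^2/n$.

By Chebyshev's inequality, $Y\ge\mathbb EY/2$ except with probability $C/(n\eta^2)$. The standard Gaussian norm bound gives $\|W\|\le3$ except with probability $e^{-n/2}$. Inserting both in (E.1) proves the first claim.

For the second claim, $\operatorname{tr}F^\circ\le\operatorname{tr}S\operatorname{tr}A$. The variable $\operatorname{tr}S$ has mean $k$ and variance $2k/n$, so it exceeds $2k$ with probability at most $2/n$. ∎

### E.2 Proof of Theorem 4.5

Here $a_i=x_i$, and $n\ge C_0$ is large. We have $\|F-K\|_*\ge\|F^\circ-K^\circ\|_*$. With probability at least $1/2$, $\operatorname{tr}A\ge n/2$ and $\|A\|\le9$, so that $\eta\ge1/2$. Theorem 4.4 then gives
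$$\mathbb E\|F^\circ-K^\circ\|_*\ge cn\sqrt k.\tag{E.2}$$
It remains to obtain the term involving $N$.

*Step 1: the population matrix is far from low rank.* Let $O_x=\operatorname{diag}(\operatorname{sign}(Wx))$, and define
$$F_e=\mathbb E_x[(O_xSO_x)\otimes xx^T].$$
Substitute $D_i=(I+O_{x_i})/2$ in $F^\circ$. The terms that are odd in $x_i$ have mean zero, so
$$\mathbb E[F^\circ\mid W,R]=\tfrac14(S\otimes I+F_e)\succeq\tfrac14F_e.\tag{E.3}$$
Clearly $\mathbb E\operatorname{tr}F_e=kn$.

Let $x,x'$ be independent inputs, let $\alpha$ be the cosine of their angle, and put $\chi_j=\operatorname{sign}(w_j^Tx)\operatorname{sign}(w_j^Tx')$. Then
$$\mathbb E\|F_e\|_F^2=\mathbb E\Big[(x^Tx')^2\sum_{j,l}S_{jl}^2\chi_j\chi_l\Big].$$
Since $\mathbb ES_{jj}^2=(k^2+2k)/n^2$ and $\mathbb E(x^Tx')^2=n$, the diagonal terms contribute $k^2+2k$. For $j\ne l$,
$$\mathbb E[\chi_j\chi_l\mid x,x']=\Big(\frac2\pi\arcsin\alpha\Big)^2\le\alpha^2.$$
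The variables $|x|,|x'|,\alpha$ are independent and $\mathbb E\alpha^4=3/(n(n+2))$. The off-diagonal terms therefore contribute at most $kn^2\,\mathbb E\alpha^4\le3k$. Hence $\mathbb E\|F_e\|_F^2\le6k^2$.

For any random orthogonal projection $\Pi$ of rank at most $n^2/24$, it follows that
$$\mathbb E\operatorname{tr}[(I-\Pi)F_e]\ge kn-\frac n{\sqrt{24}}\,\mathbb E\|F_e\|_F\ge\frac{kn}2.\tag{E.4}$$

*Step 2: one small group of examples.* Draw a second independent sample, keep the same weights, and mark its quantities with primes. Let $T_i=(D_iSD_i)\otimes x_ix_i^T$. This matrix is positive semidefinite and has rank at most $k$. Set
$$N_0=\min\{N,\lfloor n^2/(24k)\rfloor\},\qquad Z_1=\sum_{i\le N_0}(T_i'-T_i).$$
Let $\Pi$ project onto the range of $\sum_{i\le N_0}T_i$. Its rank is at most $n^2/24$, and it does not depend on the second sample. By (E.3) and (E.4),
$$\mathbb E\|Z_1\|_*\ge\mathbb E\operatorname{tr}[(I-\Pi)Z_1]\ge N_0kn/8.$$

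*Step 3: the whole sample.* Form $s=\lfloor N/N_0\rfloor$ disjoint groups of size $N_0$, with sums $Z_1,\dots,Z_s$. Given the weights, these sums are independent and symmetric. The sum over the leftover indices is independent of them and centered, so Jensen's inequality allows us to drop it. Lemma B.3 gives
$$\mathbb E\|F^{\circ\prime}-F^\circ\|_*\ge\frac{c\sqrt s}N\,\mathbb E\|Z_1\|_*\ge c\,kn\sqrt{N_0/N}.\tag{E.5}$$

*Step 4: the factorized matrix fluctuates less.* We have
$$\|K^\circ-K^{\circ\prime}\|_*\le\|G-G'\|_*\operatorname{tr}A+\operatorname{tr}G'\,\|A-A'\|_*.$$
Both $\|D_iSD_i\|_F$ and $\operatorname{tr}G'$ are at most $\operatorname{tr}S$. Moreover, $\mathbb E(\operatorname{tr}S)^2\le3k^2$ and $\mathbb E(\operatorname{tr}A)^2\le\mathbb E|x|^4\le3n^2$. Computing variances conditionally on the weights gives
$$\mathbb E\|G-G'\|_F^2\le6k^2/N,\qquad\mathbb E\|A-A'\|_F^2\le6n^2/N.$$
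For $n\times n$ matrices, $\|\cdot\|_*\le\sqrt n\,\|\cdot\|_F$. Cauchy–Schwarz now yields
$$\mathbb E\|K^\circ-K^{\circ\prime}\|_*\le C\,kn\sqrt{n/N}.\tag{E.6}$$

*Step 5: conclusion.* By (E.5), (E.6) and the triangle inequality,
$$2\,\mathbb E\|F^\circ-K^\circ\|_*\ge kn\,\frac{c\sqrt{N_0}-C\sqrt n}{\sqrt N}.$$
The hypotheses give $N_0\ge C_0n/48$, so for large $C_0$ the negative term is at most half of the positive one. Also $N_0/N\ge\min\{1,n^2/(48kN)\}$. Thus
$$\mathbb E\|F^\circ-K^\circ\|_*\ge c\,kn\min\{1,\,n/\sqrt{kN}\}.$$
Together with (E.2), this proves (4.3).

*The equivalence.* With probability tending to one, the weights lie in $\Theta$ for $B=3$. The output layer gives
$$\operatorname{tr}F\ge k\sum_j\mathbb E_N[(w_j^Tx_i)_+^2].$$
Given the inputs, the $n$ summands are i.i.d., with mean $\operatorname{tr}A/(2n)$ and second moment at most $3(\operatorname{tr}A/n)^2$. Hence $\operatorname{tr}F\ge kn/8$ with probability tending to one. Theorem 4.1 now gives sufficiency, as in Corollary 4.2.

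Conversely, both $\operatorname{tr}F$ and $\operatorname{tr}K$ are at most
$$k\,(1+\|W\|^2+\|R\|^2)(1+\operatorname{tr}A).$$
So $\operatorname{tr}F/(kn)$ and $\|F-K\|_*/(kn)$ are bounded in $L^2$. If $\varepsilon\to0$ in probability, the latter variable tends to zero in probability, and hence in mean. Then (4.3) forces $k\to\infty$ and $Nk/n^2\to\infty$. ∎

## F Proof for the softmax layer

*Proof of Theorem 4.6.* Both claims are invariant under a linear change of features, so assume $\Sigma=I$ and $|w_j|\le r$. We use the identity
$$\Lambda=\sum_{j<l}p_jp_l\,(e_j-e_l)(e_j-e_l)^T.$$
Define
$$G_{jl}=\mathbb E[p_jp_l]\,(e_j-e_l)(e_j-e_l)^T,\qquad A_{jl}=\frac{\mathbb E[p_jp_l\,xx^T]}{\mathbb E[p_jp_l]}.$$
Then
$$\bar F=\sum_{j<l}G_{jl}\otimes A_{jl},\qquad\bar K=\sum_{j<l}G_{jl}\otimes I.\tag{F.1}$$

Fix a pair $j<l$. Let $\psi=\log(p_jp_l)$, and let $\nu$ be the probability measure with density proportional to $e^{\psi(x)-|x|^2/2}$. With $\bar w=\sum_mp_mw_m$,
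$$\nabla\psi=w_j+w_l-2\bar w,\qquad-\nabla^2\psi=2\Big(\sum_mp_mw_mw_m^T-\bar w\bar w^T\Big)\succeq0.$$
Thus $|\nabla\psi|\le4r$ and $\operatorname{tr}(-\nabla^2\psi)\le2r^2$. Two Gaussian integrations by parts give $\mathbb E[e^\psi(xx^T-I)]=\mathbb E[\nabla^2e^\psi]$, that is,
$$A_{jl}-I=\mathbb E_\nu\big[\nabla\psi\nabla\psi^T+\nabla^2\psi\big].$$
It follows that
$$A_{jl}\preceq(1+16r^2)I,\qquad\|A_{jl}-I\|_*\le18r^2.\tag{F.2}$$

The lower bound is the Cramér–Rao argument. Let $\zeta=x-\nabla\psi(x)$. Integration by parts under $\nu$ gives
$$\mathbb E_\nu[x\zeta^T]=I,\qquad\mathbb E_\nu[\zeta\zeta^T]=I-\mathbb E_\nu\nabla^2\psi\preceq(1+2r^2)I.$$
For a unit vector $v$, Cauchy–Schwarz gives
$$1=\big(\mathbb E_\nu[(v^Tx)(v^T\zeta)]\big)^2\le(1+2r^2)\,v^TA_{jl}v.$$
Substituting this and (F.2) in (F.1) proves the two-sided comparison.

Finally, $G=\sum_{j<l}G_{jl}$ is the Laplacian of a complete graph with positive weights, so it has rank $k-1$. Taking inverses on its range and using (F.2),
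$$\sum_j|\rho_j-1|=\Big\|\sum_{j<l}\big(G^{-1/2}G_{jl}G^{-1/2}\big)\otimes(A_{jl}-I)\Big\|_*\le18r^2\sum_{j<l}\operatorname{tr}(G^{-1}G_{jl})=18r^2(k-1).$$
Dividing by $(k-1)d$ completes the proof. ∎
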